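# Uniform Nyström Sampling for Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method restricts a kernel machine to the span of $m$ landmarks, usually drawn uniformly from the $n$ training points. For least squares, about $\sqrt n$ landmarks preserve the $n^{-1/2}$ learning rate. For nonsmooth losses such as the hinge loss, existing guarantees for uniform sampling ask for order $n$ landmarks and do not improve with spectral decay alone. We determine how many are needed. Our main result is an oracle inequality showing that, for every convex Lipschitz loss, it suffices that $m^2\ge n\,\mathcal N(1/m)$, where $\mathcal N$ is the effective dimension. If $\mathcal N(\eta)=O(\eta^{-p})$, this gives $m\asymp n^{1/(2-p)}$, with no logarithmic factor. For support vector machines we prove a matching lower bound for every predictor in the span of the landmarks. We also find the exact dependence of the error exponent on the leverage scores, the smoothness of the target and the Hölder regularity of the loss.

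## 1. Introduction

Kernel machines have precise statistical guarantees, but training them involves an $n\times n$ matrix, and the resulting predictor may depend on every training point. A common remedy is to choose $m\ll n$ landmarks at random and to search for a predictor in the span of their features. This is known as the Nyström method (Williams and Seeger 2001) and, in classification, as the reduced support vector machine (Lee and Mangasarian 2001).

The price of this restriction is well understood for the square and logistic losses (Rudi et al. 2015; Marteau-Ferey et al. 2019). It is less clear for the hinge, absolute and quantile losses, whose excess risk can be linear rather than quadratic in the approximation error. For bounded features, the guarantee of Della Vecchia et al. (2024) for uniform sampling requires $m\gtrsim n\log n$. To benefit from eigenvalue decay, they sample according to leverage scores. This leaves open whether uniform sampling can benefit from eigenvalue decay, and by how much.

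The obstacle is that existing analyses measure the Nyström error in operator norm. A cluster of probability $1/m$ is missed by the landmarks with constant probability, and can then cause an $L^2$ error of order $m^{-1/2}$ even if the kernel has rank two. However, the same cluster changes a Lipschitz risk by only $O(1/m)$.

In this paper we work with the $L^1$ norm of the functions that vanish at the landmarks, and bound it by $O(\sqrt{\mathcal N(1/m)}/m)$. Consequently, order $n^{1/(2-p)}$ uniform landmarks suffice when the eigenvalues decay as $j^{-1/p}$, and order $\sqrt{n\log n}$ suffice when they decay exponentially. Neither number can be improved. We then refine the analysis under standard regularity assumptions, again with matching lower bounds on the error due to the landmarks.

Section 2 states the problem and reviews earlier work, and Section 3 recalls the estimator. The upper and lower bounds are in Section 4, and Section 5 applies them to support vector machines. Most proofs are deferred to the appendix.

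## 2. Learning with Lipschitz losses

Let $(X,Y)$ have distribution $\rho$ on $\mathcal X\times\mathcal Y$, and let $\phi:\mathcal X\to\mathcal H$ be a measurable feature map into a separable Hilbert space. For $w\in\mathcal H$ we write $w(x)=\langle w,\phi(x)\rangle$. Given a loss $\ell$ and i.i.d. samples $(X_i,Y_i)_{i\le n}$, the risk and the empirical risk are

$$L(w)=\mathbf E\,\ell(w(X),Y),\qquad \hat L(w)=\frac1n\sum_{i=1}^n\ell(w(X_i),Y_i).$$

For $\lambda>0$, let $F_\lambda=L+\frac\lambda2\|\cdot\|^2$ and $\hat F_\lambda=\hat L+\frac\lambda2\|\cdot\|^2$.

**Full estimator.** If $\|\phi\|\le1$ and the loss is convex and $G$-Lipschitz, the minimizer $\hat w_\lambda$ of $\hat F_\lambda$ satisfies the classical bound

$$\mathbf E L(\hat w_\lambda)\le\min F_\lambda+\frac{2G^2}{\lambda n}.\tag{1}$$

After tuning $\lambda$, it competes with all predictors of norm at most $R$ at the rate $GR/\sqrt n$.

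### 2.1. Problem

Suppose that $m$ landmarks are drawn uniformly from the data. We ask:

1. How large must $m$ be for the restricted estimator to retain (1), or the faster rates available under low noise?
2. Can any other estimator in the span of these landmarks do with fewer?

### 2.2. Related work

For least squares, Bach (2013) and Rudi et al. (2015) show that about $\sqrt n\log n$ uniform landmarks preserve the $n^{-1/2}$ rate. Marteau-Ferey et al. (2019) extend this to generalized self-concordant losses.

For classification, Cortes et al. (2010) bound the effect of a kernel approximation through its operator norm error. Jin et al. (2013) improve this error under eigengap or incoherence assumptions. The closest work to ours is that of Della Vecchia et al. (2024), who treat general convex Lipschitz losses and show that, up to logarithms, $n^p$ landmarks suffice when sampled by approximate leverage scores. The bounds for random features have a similar form: about $n$ plain features, and fewer with a data-dependent distribution (Bach 2017). Without spectral assumptions, Cesa-Bianchi et al. (2015) show that for the absolute loss no use of a budget of kernel evaluations improves on discarding data.

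The exponent $1/(2-p)$ appears, with a logarithmic factor, in the work of Chatalic et al. (2022) on approximating a kernel mean embedding. Their Lemma 4.1 subtracts the average over the landmarks, which the residual projection annihilates. Our Lemma C.1 applies this cancellation to the nonlinear quantity $|f|$, uniformly in $f$. For Sobolev spaces on convex domains, Krieg and Sonnleitner (2024) show by geometric arguments that random points are optimal for approximation in weak enough $L^q$ norms.

Three other techniques in our proofs are borrowed. Iterating an operator inequality for the expected residual is how Chen et al. (2025) and Epperly and Moreno (2023) analyze randomly pivoted Cholesky. The factorization of interpolation residuals in Lemma D.2 is used by Wenzel et al. (2023) for greedy interpolation. Symmetrization and contraction with an offset follow Meir and Zhang (2003) and Liang et al. (2015).

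## 3. The Nyström estimator

The landmarks are drawn uniformly without replacement. By exchangeability we may take them to be $X_1,\dots,X_m$. Let

$$\mathcal H_k=\operatorname{span}\{\phi(X_1),\dots,\phi(X_k)\},$$

let $P_k$ be the orthogonal projection onto $\mathcal H_k$, and let $P_k^\perp=I-P_k$. The estimator is

$$\hat w_{\lambda,m}=\operatorname*{argmin}_{w\in\mathcal H_m}\hat F_\lambda(w).$$

**Computation.** Let $K$ be the full kernel matrix, $K_m$ its landmark block and $K_{mn}$ its first $m$ rows. The estimator is a linear model trained on the columns of $(K_m^+)^{1/2}K_{mn}$. Their Gram matrix is $\tilde K=K_{mn}^\top K_m^+K_{mn}$.

**Complexity.** Forming these features takes $O(nm)$ kernel evaluations and $O(nm^2)$ arithmetic operations. The trained predictor stores $m$ points and uses $m$ kernel evaluations per prediction.

## 4. Theoretical analysis

### 4.1. Setting and notations

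The following assumption is in force throughout.

**Assumption 4.1.** *We have $\|\phi(x)\|\le1$ for all $x$. The loss is convex and $G$-Lipschitz in its first argument, and $\mathbf E|\ell(0,Y)|<\infty$.*

We write $\|w\|_q$ for the $L^q$ norm of $w(X)$, and keep $\|w\|$ for the norm of $\mathcal H$. Let $C=\mathbf E[\phi(X)\otimes\phi(X)]$. For $\eta>0$, the leverage score, the effective dimension and the maximal leverage are

$$\mathcal N_x(\eta)=\langle\phi(x),(C+\eta I)^{-1}\phi(x)\rangle,\qquad \mathcal N(\eta)=\mathbf E\,\mathcal N_X(\eta),\qquad \mathcal N_\infty(\eta)=\operatorname{ess\,sup}\mathcal N_X(\eta).$$

### 4.2. Error decomposition

The elements of $\mathcal H_m^\perp$ are the functions that vanish at the landmarks. We measure their size by

$$r_m=\sup_{f\in\mathcal H_m^\perp,\ \|f\|\le1}\|f\|_1,\qquad \hat r_m=\sup_{f\in\mathcal H_m^\perp,\ \|f\|\le1}\frac1n\sum_{i=1}^n|f(X_i)|.$$

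**Lemma 4.1 (Error decomposition).** *For every $\lambda>0$,*

$$\hat F_\lambda(\hat w_{\lambda,m})\le\min\hat F_\lambda+\frac{G^2\hat r_m^2}{2\lambda},\tag{2}$$

*and consequently*

$$L(\hat w_{\lambda,m})\le\min\hat F_\lambda+\frac{G^2\hat r_m^2}{2\lambda}+\sup_{v\in\mathcal H}\{L(v)-\hat F_\lambda(v)\}.$$

*Proof of Lemma 4.1:* For any $w$, the Lipschitz property and Pythagoras' theorem give

$$\hat F_\lambda(P_mw)-\hat F_\lambda(w)\le G\hat r_m\|P_m^\perp w\|-\frac\lambda2\|P_m^\perp w\|^2\le\frac{G^2\hat r_m^2}{2\lambda}.$$

Taking $w=\hat w_\lambda$ proves (2). The second claim follows by adding $(L-\hat F_\lambda)(\hat w_{\lambda,m})$ to both sides. □

Since $K-\tilde K$ is the Gram matrix of the vectors $P_m^\perp\phi(X_i)$,

$$\hat r_m^2=\frac1{n^2}\max_{s\in\{-1,1\}^n}s^\top(K-\tilde K)s.$$

Up to a constant factor, this is the normalized cut norm of $K-\tilde K$. It is exactly the quantity that governs (2): equality holds for the loss $\ell(u,y)=-Gyu$ when the labels are a maximizing sign vector.

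### 4.3. Main result

**Theorem 4.1.** *For $2\le m\le n$,*

$$\max\{\mathbf E r_m^2,\ \mathbf E\hat r_m^2\}\le\frac{18\,\mathcal N(1/m)}{m^2}.$$

*Moreover, for every $\lambda>0$,*

$$\mathbf E L(\hat w_{\lambda,m})\le\min F_\lambda+\frac{G^2}{\lambda}\left(\frac2n+\frac{9\,\mathcal N(1/m)}{m^2}\right).$$

Thus (1) is preserved, up to a constant in its last term, as soon as

$$m^2\ge n\,\mathcal N(1/m).\tag{3}$$

This condition does not involve the loss, the labels or $\lambda$, and the risk need not have a minimizer in $\mathcal H$. Since $C$ has finite trace, $\mathcal N(1/m)=o(m)$. Hence some $m=o(n)$ satisfies (3) for every fixed distribution.

**Corollary 4.1.** *Let $2\le m\le n$, and suppose that one of the following holds:*

- *$\mathcal N(\eta)\le Q\eta^{-p}$ for all $\eta>0$, where $p\in(0,1]$, and $m\ge(Qn)^{1/(2-p)}$;*
- *$\mathcal N(\eta)\le Q\log(1+1/\eta)$ for all $\eta>0$, and $m\ge\sqrt{Qn\log(1+n)}$;*
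- *$C$ has rank $d$, and $m\ge\sqrt{nd}$.*

*Then, for any $R>0$ and $\lambda=5G/(R\sqrt n)$,*

$$\mathbf E L(\hat w_{\lambda,m})-\inf_{\|w\|\le R}L(w)\le\frac{5GR}{\sqrt n}.$$

### 4.4. Refined rates

We now describe how additional regularity changes the number of landmarks.

**Assumption 4.2.** *The risk has a minimizer $w_*\in\mathcal H$. Writing $\mathcal E(w)=L(w)-L(w_*)$, the following hold.*

- *(a) Capacity. For some $0<p\le\alpha\le1$ and $Q\ge1$, we have $\mathcal N(\eta)\le Q\eta^{-p}$ and $\mathcal N_\infty(\eta)\le Q\eta^{-\alpha}$ for all $\eta>0$.*
- *(b) Source. For some $\nu\ge0$, we have $w_*=C^\nu g$ with $\|g\|\le R$.*
- *(c) Loss. Either $q=1$, or $q\in(1,2)$ and $\ell$ is differentiable in its first argument with $|\ell'(u,y)-\ell'(u',y)|\le G|u-u'|^{q-1}$.*
- *(d) Noise. For some $\theta\in[0,1]$, we have $\|w-w_*\|_2^2\le V\mathcal E(w)^\theta$ whenever $\|w-w_*\|\le1$.*

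The choices $\alpha=1$, $\nu=0$, $q=1$ and $\theta=0$ impose no further restriction (with $0^0=1$). Define

$$\bar\nu=\begin{cases}\nu,&\nu\le\frac12,\\[2pt] \frac12+\left(1-\frac p\alpha\right)\min\left\{\nu-\frac12,\frac\alpha2\right\},&\nu>\frac12,\end{cases}\qquad\quad \beta=\frac{q(1+2\bar\nu)+(2-q)(\alpha-p)}{2\alpha}.\tag{4}$$

From now on, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the loss and on the parameters in the assumptions.

**Theorem 4.2.** *Let Assumption 4.2 hold, let $2\le m\le n$, and take $\lambda=\epsilon_n:=n^{-1/(2-\theta(1-p))}$. If $\nu\ne(1+\alpha)/2$, then*

$$\mathbf E\,\mathcal E(\hat w_{\lambda,m})\lesssim\epsilon_n+m^{-\beta}.$$

*If $\nu=(1+\alpha)/2$, the same holds with $m^{-\beta}(\log m)^{q/2}$ in place of $m^{-\beta}$.*

The first term is the usual rate of the full estimator under a capacity condition and a noise condition (Steinwart and Christmann 2008, Chapter 7). It is retained with $m\asymp\epsilon_n^{-1/\beta}$ landmarks. As $\beta\ge1-p/2$ and $(2-p)(1+p)>2$ for $0<p<1$, this number is polynomially smaller than $n$ for every $p<1$ and every $\theta$.

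When $\alpha=1$ and $\nu=0$, we have $\beta=1-p(1-q/2)$. The role of the spectrum therefore fades as $q\to2$, where we recover the exponent known for smooth losses. Formula (4) also shows that, when $p<\alpha$, smoothness of the target keeps helping beyond $\nu=1/2$, although more slowly, until $\nu=(1+\alpha)/2$.

### 4.5. Lower bound

A lower bound requires that the loss be no smoother than assumed. Let

$$\psi_q(u)=\int_0^{|u|}\min\{1,s\}^{q-1}\,ds.$$

This convex function equals $|u|^q/q$ on $[-1,1]$ and grows linearly outside.

**Assumption 4.3.** *There are a label distribution, a number $u_0\ne0$ and a constant $c_0>0$ such that $\bar\ell(u)=\mathbf E\,\ell(u,Y)$ is finite and*

$$\bar\ell(u)-\bar\ell(u_0)\ge c_0\,\psi_q(u-u_0)\qquad\text{for all }u\in\mathbb R.$$

The hinge loss satisfies this with $q=1$, $u_0=1$, $c_0=1/4$ and $\Pr[Y=1]=3/4$. With $Y\equiv1$, the absolute and quantile losses satisfy it for $q=1$, and the loss $\psi_q(u-y)$ satisfies it for any $q\in[1,2)$.

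**Theorem 4.3.** *Let Assumption 4.3 hold for some $q\in[1,2)$, let $\phi$ be the identity on the unit ball of $\ell_2$, and let $m\ge1$.*

*(i) If $q=1$, then for every $1\le k\le m$ there is a distribution with $\operatorname{rank}C\le k+1$ and $\|w_*\|\le3|u_0|$ such that*

$$\mathbf E\inf_{w\in\mathcal H_m}\mathcal E(w)\gtrsim\frac{\sqrt k}{m}.$$

*All eigenvalues of $C$ except the first are at most $1/m$.*

*(ii) For all $0<p\le\alpha\le1$ and $\nu\ge0$, there is a distribution such that*

$$\mathbf E\inf_{w\in\mathcal H_m}\mathcal E(w)\gtrsim m^{-\beta}.$$

*It satisfies Assumption 4.2(a) with $Q=5$, (b) with $R$ depending only on $u_0$ and $\nu$, and (d) for every $\theta$ with $V=\max\{1,2/c_0\}$.*

These bounds hold even for a learner that knows $\rho$ and may use coefficients of any size. Part (ii) shows that the exponent $\beta$ is exact, and in particular that the first case of Corollary 4.1 is sharp. Part (i) shows the same for the other two cases. For exponential decay, take $k=\lceil\log m\rceil$, so that the $j$-th eigenvalue is at most $e^{2-j}$.

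## 5. Application: the number of landmarks for support vector machines

Let $\mathcal P$ be the class of distributions on the unit ball of $\ell_2$, with labels in $\{-1,1\}$, that satisfy Assumption 4.2(a) and (b). We take $Q\ge5$ and $R$ larger than a constant depending on $\nu$.

**Theorem 5.1 (Minimax rate with uniform landmarks).** *Let $\ell$ be the hinge loss or the absolute loss, and let $\nu\ne(1+\alpha)/2$. For $2\le m\le n$,*

$$\inf_{\hat w}\ \sup_{\rho\in\mathcal P}\ \mathbf E\,\mathcal E(\hat w)\ \asymp\ n^{-1/2}+m^{-(1+2\bar\nu+\alpha-p)/(2\alpha)},$$

*where the infimum is over all estimators with values in $\mathcal H_m$. The estimator $\hat w_{\lambda,m}$ with $\lambda=n^{-1/2}$ attains this rate.*

The table gives the number of landmarks needed for the rate $n^{-1/2}$. Its middle column is what follows from the operator norm bound of Rudi et al. (2015, Lemma 6).

| Setting | Operator norm analysis | Necessary and sufficient |
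|---|---|---|
| $\alpha=1$, $\nu=0$ | $n\log n$ | $n^{1/(2-p)}$ |
| $\alpha\le1$, $\nu=0$ | $n^\alpha\log n$ | $n^{\alpha/(1+\alpha-p)}$ |
| $\alpha=1$, $\nu\le1/2$ | $n^{1/(1+2\nu)}\log n$ | $n^{1/(2-p+2\nu)}$ |
| $\alpha=1$, $\nu>1$ | $\sqrt n\log n$ | $n^{1/(4-2p)}$ |

For $\nu=0$, uniform sampling thus matches the $n^p$ landmarks of leverage score sampling when $\alpha=p$. It needs polynomially more when $\alpha>p$.

**Several outputs.** The guarantee (2) extends to multiclass problems with no dependence on the number $D$ of outputs. Let $W:\mathcal H\to\mathbb R^D$ be penalized by its squared Hilbert–Schmidt norm, and let the loss be $G$-Lipschitz for the Euclidean norm. For a standard Gaussian vector $\gamma\in\mathbb R^D$,

$$\frac1n\sum_i\|WP_m^\perp\phi(X_i)\|=\sqrt{\frac\pi2}\;\mathbf E_\gamma\,\frac1n\sum_i\big|(P_m^\perp W^*\gamma)(X_i)\big|\le\sqrt{\frac\pi2}\;\hat r_m\|WP_m^\perp\|_{\rm HS}.$$

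The proof of Lemma 4.1 then gives (2) with its last term multiplied by $\pi/2$.

## 6. Conclusion

Uniform Nyström sampling does benefit from spectral decay when the loss is nonsmooth. Condition (3) suffices for every convex Lipschitz loss, and is necessary in the worst case for support vector machines. Under finer assumptions, the error due to the landmarks has the exact exponent (4).

Our bounds are in expectation, and a logarithmic gap remains at the single value $\nu=(1+\alpha)/2$. The lower bounds concern the surrogate risk and the worst feature distribution with given capacity. Fewer landmarks may suffice for a specific kernel, or for the misclassification error.

## Structure of the Appendix

Appendices A and B establish two general tools. Appendix C proves Theorem 4.1 and its corollary, and Appendix D proves Theorem 4.2. Theorems 4.3 and 5.1 are proved in Appendix E.

## A. Symmetrization with an offset

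Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of the data.

**Lemma A.1.** *Let $\mathcal V\subseteq\mathcal H$ be a closed subspace, and let $\Omega:\mathcal V\to[0,\infty)$ be continuous with superlinear growth. Let $h_i(u,y)$ be $a_i$-Lipschitz in $u$, with $h_i(0,Y)$ integrable, and put $H_i(v)=h_i(v(X_i),Y_i)$. Then*

$$\mathbf E\sup_{v\in\mathcal V}\Big\{\sum_i\big(H_i(v)-\mathbf EH_i(v)\big)-\Omega(v)\Big\}\le\mathbf E\sup_{v\in\mathcal V}\Big\{2\Big\langle v,\sum_ia_i\xi_i\phi(X_i)\Big\rangle-\Omega(v)\Big\}.$$

*Proof of Lemma A.1:* Let $H_i'$ be independent copies of the $H_i$. By Jensen's inequality and symmetry, the left side is at most

$$\mathbf E\sup_v\Big\{\sum_i\xi_i(H_i-H_i')(v)-\Omega(v)\Big\}\le\mathbf E\sup_v\Big\{2\sum_i\xi_iH_i(v)-\Omega(v)\Big\},$$

where we assigned half of $\Omega$ to each copy. Now condition on everything except $\xi_i$, and collect the other terms in a function $B$. Then

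$$\mathbf E_{\xi_i}\sup_v\{B(v)+2\xi_iH_i(v)\}\le\tfrac12\sup_{v,v'}\big\{B(v)+B(v')+2a_i|v(X_i)-v'(X_i)|\big\}.$$

The absolute value can be dropped by symmetry in $v,v'$. The right side then equals $\mathbf E_{\xi_i}\sup_v\{B(v)+2a_i\xi_iv(X_i)\}$. Apply this replacement for each $i$ in turn. □

## B. The expected residual projection

**Lemma B.1.** *For $k\ge1$, the inequality*

$$\mathbf E P_k^\perp\preceq\eta(C+\eta I)^{-1}$$

*holds with $\eta=1/k$. Under Assumption 4.2(a), it also holds with $\eta=\eta_k:=(2Q/(\alpha k))^{1/\alpha}$. In both cases,*

$$\mathbf E\|P_k^\perp\phi(x)\|^2\le\eta\,\mathcal N_x(\eta),\qquad\mathbf E\operatorname{tr}(P_k^\perp C)\le\eta\,\mathcal N(\eta).$$

*Proof of Lemma B.1:* For $s\ge0$ let $S_s=(I+sC)^{-1}$. We first show that, for $b>0$,

$$\mathbf EP_k^\perp\preceq S_s\ \text{ and }\ \langle\phi(X),S_s\phi(X)\rangle\le b\ \text{ a.s.}\quad\Longrightarrow\quad\mathbf EP_{k+1}^\perp\preceq S_{s+1/b}.\tag{5}$$

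Fix $w$, and put $z=\phi(X_{k+1})$ and $c=\langle S_sw,z\rangle/b$. We have $\|P_{k+1}^\perp w\|\le\|P_k^\perp(w-cz)\|$, and $w-cz$ is independent of $P_k$. Therefore

$$\mathbf E\big[\|P_{k+1}^\perp w\|^2\,\big|\,z\big]\le\langle w-cz,S_s(w-cz)\rangle\le\langle w,S_sw\rangle-\frac{\langle S_sw,z\rangle^2}{b}.$$

Averaging over $z$ gives $\mathbf EP_{k+1}^\perp\preceq S_s-S_sCS_s/b$. For every $\sigma\ge0$, convexity of $s\mapsto(1+s\sigma)^{-1}$ gives

$$\frac1{1+s\sigma}-\frac{\sigma/b}{(1+s\sigma)^2}\le\frac1{1+(s+1/b)\sigma},$$

which proves (5).

Starting from $P_0^\perp=S_0$ and using $b=1$ at each step, we get $\mathbf EP_k^\perp\preceq S_k$. This is the first claim.

Under Assumption 4.2(a), we may instead take $b=Qs^{\alpha-1}$. Hence $\mathbf EP_k^\perp\preceq S_{s_k}$, where $s_1=1$ and $s_{k+1}=s_k(1+s_k^{-\alpha}/Q)$. Since $(1+x)^\alpha\ge1+\alpha x/2$ on $[0,1]$, we have $s_{k+1}^\alpha\ge s_k^\alpha+\alpha/(2Q)$. Thus $s_k\ge1/\eta_k$, which is the second claim.

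The last two bounds follow by evaluating the quadratic forms at $\phi(x)$ and then integrating in $x$. □

## C. Proof of the main result

### C.1. Generic bound

**Lemma C.1.** *For $1\le k<m\le n$,*

$$\max\{\mathbf Er_m^2,\ \mathbf E\hat r_m^2\}\le\frac4{m-k}\,\mathbf E\operatorname{tr}(P_k^\perp C).$$

*Proof of Lemma C.1:* We begin with $\hat r_m$. Let

$$c_i=-\frac{n-m}{n(m-k)}\quad(k<i\le m),\qquad c_i=\frac1n\quad(m<i\le n).$$

These coefficients sum to zero, and

$$\sum_{i>k}c_i^2=\frac{(n-m)(n-k)}{n^2(m-k)}\le\frac1{m-k}.$$

Every $f\in\mathcal H_m^\perp$ vanishes at $X_1,\dots,X_m$, so

$$\frac1n\sum_{i=1}^n|f(X_i)|=\sum_{i>k}c_i\big(|f(X_i)|-\|f\|_1\big).\tag{6}$$

By homogeneity, and because $\mathcal H_m^\perp\subseteq\mathcal H_k^\perp$,

$$\frac{\hat r_m^2}2=\sup_{f\in\mathcal H_m^\perp}\Big\{\frac1n\sum_{i=1}^n|f(X_i)|-\frac{\|f\|^2}2\Big\}\le\sup_{f\in\mathcal H_k^\perp}\Big\{\sum_{i>k}c_i\big(|f(X_i)|-\|f\|_1\big)-\frac{\|f\|^2}2\Big\}.$$

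Condition on $X_1,\dots,X_k$, and apply Lemma A.1 with $\mathcal V=\mathcal H_k^\perp$ and $h_i(u,y)=c_i|u|$. The conditional expectation of the right side is at most

$$2\,\mathbf E\Big[\Big\|\sum_{i>k}|c_i|\xi_iP_k^\perp\phi(X_i)\Big\|^2\ \Big|\ X_1,\dots,X_k\Big]=2\operatorname{tr}(P_k^\perp C)\sum_{i>k}c_i^2.$$

This proves the bound for $\hat r_m$.

For $r_m$, take $c_i=-1/(m-k)$ for $k<i\le m$ and $c_i=0$ for $i>m$. The right side of (6) then equals $\|f\|_1$ on $\mathcal H_m^\perp$, and the same argument applies. □

### C.2. Proof of Theorem 4.1

*Proof of Theorem 4.1:* Take $k=\lfloor m/2\rfloor$, so that $k(m-k)\ge2m^2/9$. By Lemmas C.1 and B.1, both second moments are at most

$$\frac{4\,\mathcal N(1/k)}{k(m-k)}\le\frac{18\,\mathcal N(1/m)}{m^2}.$$

Next, Lemma A.1 with $h_i=-\ell/n$ gives

$$\mathbf E\sup_v\{L(v)-\hat F_\lambda(v)\}\le\frac{2G^2}\lambda\,\mathbf E\Big\|\frac1n\sum_i\xi_i\phi(X_i)\Big\|^2\le\frac{2G^2}{\lambda n}.$$

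Take expectations in Lemma 4.1 and use $\mathbf E\min\hat F_\lambda\le\min F_\lambda$. □

*Proof of Corollary 4.1:* Each case implies (3). The excess risk is then at most $\lambda R^2/2+11G^2/(\lambda n)=4.7\,GR/\sqrt n$. □

## D. Proof of the refined rates

Assumption 4.2 holds in this section. We write the bounds for $\nu\ne(1+\alpha)/2$. At the excluded value, Lemma D.1 acquires a factor $\log m$, as indicated in its proof. That factor is raised to the power $q/2$ in Lemma D.2 and Theorem 4.2.

### D.1. Approximation of the target

**Lemma D.1.** *For $m\ge2$, we have $\mathbf E\|P_m^\perp w_*\|^2\lesssim m^{-2\bar\nu/\alpha}$.*

*Proof of Lemma D.1:* Let $\eta=m^{-1/\alpha}$, so that $\eta_m\asymp\eta$. If $\nu\le1/2$, Lemma B.1 gives

$$\mathbf E\|P_m^\perp w_*\|^2\le R^2\sup_{\sigma\ge0}\frac{\eta_m\sigma^{2\nu}}{\sigma+\eta_m}\le R^2\eta_m^{2\nu}.$$

Suppose that $\nu>1/2$, and let $\mu=\eta^{1-p/\alpha}\le1$. Split $w_*=w'+Cv$, where

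$$w'=\mathbf 1_{(0,\mu)}(C)\,C^\nu g,\qquad v=\mathbf 1_{[\mu,1]}(C)\,C^{\nu-1}g.$$

Lemma B.1 gives $\mathbf E\|P_m^\perp w'\|^2\le R^2\eta_m\mu^{2\nu-1}$. For the other part,

$$\|P_m^\perp Cv\|=\sup_{f\in\mathcal H_m^\perp,\ \|f\|\le1}\mathbf E_X[f(X)v(X)]\le r_m\|v\|_\infty.$$

Lemmas C.1 and B.1, with $k=\lfloor m/2\rfloor$, give $\mathbf Er_m^2\lesssim\eta^{1-p}/m=\eta\mu^\alpha$.

To bound $\|v\|_\infty$, group the eigenvalues $\sigma\in[\mu,1]$ of $C$ into intervals $(t/2,t]$ with $t\in\{1,\frac12,\frac14,\dots\}$ and $t\ge\mu$. On such an interval, $\sigma^{2\nu-2}\le3t^{2\nu-1}/(\sigma+t)$. By the Cauchy–Schwarz inequality, for almost every $x$,

$$v(x)^2\le3R^2\sum_tt^{2\nu-1}\mathcal N_x(t)\le3QR^2\sum_tt^{2\nu-1-\alpha}\lesssim\mu^{\min\{0,\,2\nu-1-\alpha\}}.$$

When $2\nu=1+\alpha$, the last sum is $O(\log m)$ instead. Combining the two parts,

$$\mathbf E\|P_m^\perp w_*\|^2\lesssim\eta\,\mu^{\min\{2\nu-1,\,\alpha\}}=\eta^{2\bar\nu}.\qquad\square$$

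**Lemma D.2.** *There is a deterministic $k\le m$ such that $\mathbf E\,\mathcal E(P_kw_*)\lesssim m^{-\beta}$.*

*Proof of Lemma D.2:* We have $\mathcal E(w)\le G\|w-w_*\|_q^q$ for all $w$. For $q=1$ this is the Lipschitz property. For $q>1$ it follows from a first-order expansion at $w_*$, where the derivative of $L$ vanishes. It therefore suffices to bound $\mathbf E\|P_k^\perp w_*\|_q^q$.

Let $j=q/(2-q)\ge1$ and $J=\lceil j\rceil$. If $m<4J$, take $k=0$. Otherwise let $l=\lfloor m/(2J)\rfloor$ and $h=Jl$, so that $h\ge2$ and $m/4\le h\le m/2$. Define

$$d_i=\|P_{i-1}^\perp\phi(X_i)\|,\qquad\Delta_i=\|(P_i-P_{i-1})w_*\|.$$

The operator $P_i-P_{i-1}$ is the projection onto the span of $P_{i-1}^\perp\phi(X_i)$. Hence

$$|(P_{i-1}^\perp w_*)(X_i)|=d_i\Delta_i,\qquad\sum_{i=h+1}^m\Delta_i^2\le\|P_h^\perp w_*\|^2.$$

Since $X_i$ is independent of $P_{i-1}$, Hölder's inequality gives

$$\sum_{i=h+1}^m\mathbf E\|P_{i-1}^\perp w_*\|_q^q=\mathbf E\sum_{i=h+1}^md_i^q\Delta_i^q\le\Big(\sum_{i=h+1}^m\mathbf Ed_i^{2j}\Big)^{1-q/2}\big(\mathbf E\|P_h^\perp w_*\|^2\big)^{q/2}.\tag{7}$$

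Divide the first $h$ landmarks into $J$ independent groups of size $l$. For $i>h$, the distance from $\phi(x)$ to $\mathcal H_{i-1}$ is at most its distance to the span of each group. Multiplying the $J$ squared distances and applying Lemma B.1 to each, we get

$$\mathbf E\|P_{i-1}^\perp\phi(x)\|^{2J}\le\big(\eta_l\,\mathcal N_x(\eta_l)\big)^J.$$

By Jensen's inequality, the same holds with $j$ in place of $J$. Integrating in $x$ gives

$$\mathbf Ed_i^{2j}\le(Q\eta_l^{1-\alpha})^{j-1}\,Q\eta_l^{1-p}.$$

Choose $k=i-1$ corresponding to the smallest term on the left of (7). Let $\eta=m^{-1/\alpha}\asymp\eta_l$. Using $(j-1)(1-q/2)=q-1$ and Lemma D.1,

$$\mathbf E\|P_k^\perp w_*\|_q^q\lesssim m^{-q/2}\,\eta^{(1-\alpha)(q-1)+(1-p)(1-q/2)+q\bar\nu}=\eta^{q(1/2+\bar\nu)+(\alpha-p)(1-q/2)}=m^{-\beta}.\qquad\square$$

### D.2. Proof of Theorem 4.2

*Proof of Theorem 4.2:* Write $\epsilon=\epsilon_n$ and $\hat v=\hat w_{\lambda,m}-w_*$, and define

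$$D(v)=\mathcal E(w_*+v)+\frac\epsilon4\|v\|^2,\qquad\hat D(v)=\hat L(w_*+v)-\hat L(w_*)+\frac\epsilon4\|v\|^2.$$

**The empirical quantity.** Compare $\hat w_{\lambda,m}$ with $P_kw_*\in\mathcal H_m$, where $k$ is given by Lemma D.2. Since $\|w_*\|\le R$ and $\|\hat v\|^2\le2\|\hat w_{\lambda,m}\|^2+2R^2$,

$$\hat D(\hat v)\le\hat L(P_kw_*)-\hat L(w_*)+\epsilon R^2.$$

The function $P_kw_*$ agrees with $w_*$ at $X_1,\dots,X_k$, and is independent of the other samples. Hence

$$\mathbf E\hat D(\hat v)\le\frac{n-k}n\,\mathbf E\,\mathcal E(P_kw_*)+\epsilon R^2\lesssim m^{-\beta}+\epsilon.\tag{8}$$

**Growth of $D$.** Let $\eta=\epsilon^\theta$ and $|v|^2=\|v\|^2+\|v\|_2^2/\eta$. Given $v$, define $\kappa\ge1$ by $\kappa^2=1+4D(v)/\epsilon$. Then $\|v\|\le\kappa$, and convexity gives $\mathcal E(w_*+v/\kappa)\le\kappa\epsilon$. Assumption 4.2(d) yields

$$\|v\|_2^2\le\kappa^2V(\kappa\epsilon)^\theta\le V\kappa^3\eta.$$

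Thus $|v|^2\le(1+V)\kappa^3$. With $c=(1+V)^{-2/3}/8$, this reads $D(v)/2\ge c\epsilon|v|^{4/3}-\epsilon/8$. It follows that

$$\tfrac12D(\hat v)\le\hat D(\hat v)+\frac\epsilon8+Z,\qquad Z=\sup_v\big\{D(v)-\hat D(v)-c\epsilon|v|^{4/3}\big\}.\tag{9}$$

**The deviation term.** Let $z_i=(I+C/\eta)^{-1/2}\phi(X_i)$ and $\bar z=\frac1n\sum_i\xi_iz_i$. By Lemma A.1 and the Cauchy–Schwarz inequality,

$$\mathbf EZ\le\mathbf E\sup_{x\ge0}\big\{2G\|\bar z\|x-c\epsilon x^{4/3}\big\}\le\frac{(2G)^4\,\mathbf E\|\bar z\|^4}{(c\epsilon)^3}.$$

We have $\|z_i\|\le1$ and $a:=\mathbf E\|z_i\|^2=\eta\,\mathcal N(\eta)\le Q\epsilon^{\theta(1-p)}=Qn\epsilon^2$. Expanding the fourth power, and using $\epsilon\ge1/n$,

$$\mathbf E\|\bar z\|^4\le\frac3{n^4}\,\mathbf E\Big(\sum_i\|z_i\|^2\Big)^2\le\frac{3(n^2a^2+na)}{n^4}\le3(Q^2+Q)\epsilon^4.$$

Hence $\mathbf EZ\lesssim\epsilon$. The theorem follows from (8), (9) and $\mathcal E(\hat w_{\lambda,m})\le D(\hat v)$. □

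## E. Lower bounds

### E.1. Proof of Theorem 4.3

*Proof of Theorem 4.3:* One family of distributions gives all the claims.

**Construction.** Fix $1\le k\le m$ and $\alpha\in(0,1]$, and let

$$\tau=\frac k{4m},\qquad\omega=(4m)^{-1/\alpha}.$$

The parameters $\sigma\in[\omega,\tau^{1/\alpha}]$ and $a\in[0,1]$ will be chosen below. Put $b=\sqrt{\sigma/\tau}\le1$ and $t=\sqrt{4m\omega}\le1$. Take orthonormal vectors $e_0,e_*,e_1,\dots,e_k$, and let $s_j=e_j-\frac1k\sum_{i=1}^ke_i$. The input equals

$$x_0=\tfrac12e_0\ \text{ with probability }1-\tau,\qquad x_j=\tfrac12\big((1-a)e_0+be_*+ts_j\big)\ \text{ with probability }\tfrac1{4m},\quad1\le j\le k.$$

All these vectors lie in the unit ball. The label is independent of the input and follows the distribution in Assumption 4.3. The vector

$$w_*=2u_0\Big(e_0+\frac abe_*\Big)$$

predicts $u_0$ at every point of the support, and so minimizes the risk.

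**Noise condition.** If $\|w-w_*\|\le1$, then $|w(X)-u_0|\le1$, so $\|w-w_*\|_2^2\le\min\{1,2\mathcal E(w)/c_0\}$. This gives Assumption 4.2(d) for every $\theta$.

**Error of the landmark span.** Let $U$ be the set of $j\in\{1,\dots,k\}$ for which $x_j$ is not a landmark. The expected number of landmarks different from $x_0$ is $k/4$. By Markov's inequality, $|U|\ge k/2$ with probability at least $1/2$. We work on this event.

Write any $w\in\mathcal H_m$ as $w=2\sum_{j=0}^k\gamma_jx_j$, with $\gamma_j=0$ for $j\in U$. Put

$$\gamma=\sum_{j\ge1}\gamma_j,\qquad\delta_j=w(x_j)-u_0,\qquad\bar\delta=\frac1k\sum_{j\ge1}\delta_j.$$

Since $\sum_js_j=0$ and $\langle s_i,s_j\rangle=-1/k$ for $i\ne j$,

$$\bar\delta=(1-a)\delta_0-au_0+\frac{b^2\gamma}2,\qquad\delta_j-\bar\delta=-\frac{t^2\gamma}{2k}\quad(j\in U).$$

Let $\Gamma=kb^2/t^2=\sigma/\omega\ge1$. Eliminating $\gamma$ gives, for every $j\in U$,

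$$au_0=(1-a)\delta_0+(\Gamma-1)\bar\delta-\Gamma\delta_j.$$

Averaging over $U$, we obtain

$$\frac{a|u_0|}\Gamma\le|\delta_0|+\frac3k\sum_{j\ge1}|\delta_j|.$$

Assumption 4.3, the inequality $1-\tau\ge\tau$ and Jensen's inequality now yield

$$\mathcal E(w)\ge c_0\tau\Big(\psi_q(\delta_0)+\frac1k\sum_{j\ge1}\psi_q(\delta_j)\Big)\ge2c_0\tau\,\psi_q\Big(\frac{a|u_0|}{6\Gamma}\Big).$$

As $a/\Gamma\le1$, we conclude that

$$\mathbf E\inf_{w\in\mathcal H_m}\mathcal E(w)\gtrsim\tau\Big(\frac{a\omega}\sigma\Big)^q.\tag{10}$$

**The covariance.** The operator $C$ is block diagonal. It equals $\omega/4$ on the $(k-1)$-dimensional span of the $s_j$. On the span of $e_0,e_*$ it equals $M/4$, where

$$M=\begin{pmatrix}1-\tau+\tau(1-a)^2&\tau(1-a)b\\ \tau(1-a)b&\sigma\end{pmatrix}.$$

We have $\sigma\le\tau\le1/4$ and $\det M=(1-\tau)\sigma$. The larger eigenvalue of $M$ therefore lies in $[3/4,5/4]$, and the smaller one, $\sigma_-$, lies in $[\sigma/2,\sigma]$.

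**Part (i).** Take $\alpha=1$, $\sigma=\omega$ and $a=b=k^{-1/2}$. Then $\|w_*\|=2\sqrt2\,|u_0|$, the spectrum is as claimed, and (10) is of order $\sqrt k/m$.

**Part (ii): capacity.** Take $k=\lfloor m^{p/\alpha}\rfloor$, so that $\tau\asymp\omega^{\alpha-p}$. Since $x/(x+\eta)\le(x/\eta)^p$,

$$\mathcal N(\eta)\le(2+k\omega^p)\eta^{-p}\le3\eta^{-p}.$$

From $C\succeq\frac34x_0\otimes x_0$ we get $\mathcal N_{x_0}(\eta)\le\min\{4/3,1/\eta\}\le\frac43\eta^{-\alpha}$.

For $j\ge1$, the leverage score of $x_j$ is the sum of the contributions of the two blocks. The component $\bar x=(1-a)x_0+\frac b2e_*$ satisfies $C\succeq\tau\,\bar x\otimes\bar x$, so it contributes at most

$$\min\Big\{\frac1\tau,\ 2\mathcal N_{x_0}(\eta)+\frac\sigma{2\tau\eta}\Big\}\le2\mathcal N_{x_0}(\eta)+\frac{\sigma^\alpha}\tau\eta^{-\alpha}\le\frac{11}3\eta^{-\alpha}.$$

The component $ts_j/2$ contributes at most $4m\min\{1,\omega/\eta\}\le\eta^{-\alpha}$. Thus Assumption 4.2(a) holds with $Q=5$.

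**Part (ii): source condition.** Let $z=(1,a/b)^\top$. It suffices to bound $\|M^{-\nu}z\|$ by a constant depending on $\nu$. Let $y$ be a unit eigenvector of $M$ for $\sigma_-$. The first row of $My=\sigma_-y$ gives $|y_1|\le2\tau b$, and hence

$$\|M^{-\nu}z\|\le(4/3)^\nu\|z\|+(2/\sigma)^\nu\big(2\sqrt{\tau\sigma}+a/b\big).\tag{11}$$

We choose $\sigma$ and $a$ according to the value of $\nu$.

- If $\nu\le1/2$, take $\sigma=\omega$ and $a=b\sigma^\nu$. Then $\sqrt{\tau\sigma}\le\sigma^\nu$, so (11) is bounded. Here $a\omega/\sigma=\tau^{-1/2}\omega^{1/2+\nu}$.
- If $1/2<\nu\le(1+\alpha)/2$, take $\sigma=\tau^{1/\alpha}$ and $a=b\sigma^\nu$. Then $\sqrt{\tau\sigma}=\sigma^{(1+\alpha)/2}\le\sigma^\nu$, so (11) is bounded. Here $a\omega/\sigma=\tau^{-1/2}\omega\,\sigma^{\nu-1/2}$.
- If $\nu>(1+\alpha)/2$, take $\sigma=\omega$, and let $a\in[\sigma,2\sigma]$ solve $a(1-\tau a)=\sigma$. Such a root exists by the intermediate value theorem. Then $Mz=(1-\tau a,\tau b)^\top=(1-\tau a)z$ and $a/b\le2\tau b\le1$. Hence $\|M^{-\nu}z\|\le\sqrt2\,(4/3)^\nu$. Here $a\omega/\sigma\ge\omega$.

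Since $\tau\asymp\omega^{\alpha-p}$, all three cases give $a\omega/\sigma\gtrsim\tau^{-1/2}\omega^{1/2+\bar\nu}$. Substituting in (10),

$$\mathbf E\inf_{w\in\mathcal H_m}\mathcal E(w)\gtrsim\tau^{1-q/2}\,\omega^{q(1/2+\bar\nu)}\asymp m^{-\beta}.\qquad\square$$

### E.2. Proof of Theorem 5.1

*Proof of Theorem 5.1:* The upper bound is Theorem 4.2 with $q=1$ and $\theta=0$. The lower bound in $m$ is Theorem 4.3(ii).

For the lower bound in $n$ we use the standard two-point argument. Let $X\equiv e_0$ and $\Pr[Y=1]=(1\pm\delta)/2$, with $\delta=1/(3\sqrt n)$. For both losses, the risk of a prediction $u\in[-1,1]$ is $1\mp\delta u$, and $w_*=\pm e_0$ minimizes the risk. Both distributions belong to $\mathcal P$. A prediction that does not have the correct sign has excess risk at least $\delta$.

The Kullback–Leibler divergence between the two laws of the sample is

$$n\delta\log\frac{1+\delta}{1-\delta}\le3n\delta^2=\frac13.$$

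By Pinsker's inequality, their total variation distance is less than $1/2$. Under one of the two distributions, any estimator therefore fails to have the correct sign with probability at least $1/4$, and its expected excess risk is at least $1/(12\sqrt n)$. □
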